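# Dominos Are the Only Bounded Synchronizations of M/M/1 Queues with a Product Form for All Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider M/M/1 queues, finite or infinite, coupled by an arbitrary Markovian synchronization with bounded rates and bounded upward jumps. We determine when the steady-state queue lengths are independent for all the arrival and service rates which make the network ergodic. No shape is assumed for the marginals. This happens if and only if the synchronization is a Poisson stream of dominos. A domino removes packets from a sequence of queues, stops at the first shortage, and otherwise ends with one action of an explicit type on one queue. For every other synchronization, independence fails for almost all rates in the region where service dominates. Thus a product form for all rates excludes multicast, lossless handshakes and finite batteries which drive other queues. We also prove a converse for the multi-class product form of BCMP type, in which only the arrival rates vary, jumps are arbitrary and rates may grow polynomially.

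## 1 Introduction

Gelenbe's G-networks [11, 12] showed that the product form of Jackson networks can survive when a transition removes customers from several queues. Many mechanisms have been added since: state-dependent signals [16], stage-dependent routing [6], multiple classes [9], string transitions [20], domino synchronizations [8] and multi-way synchronizations [15]. Energy Packet Networks [14] use such mechanisms to couple batteries with data queues. In the sensor network of Fourneau and Quessette [10], one transmission involves four queues. These results are obtained by proposing a mechanism and then checking the balance equations, or a sufficient condition such as quasi-reversibility [4].

The models have features that a designer would not choose. In [10], batteries are infinite, energy is spent when there is nothing to send, and data is sent to receivers which cannot hear it. Does the product form force these features? And which product form synchronizations remain to be found?

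Here we answer both questions for synchronizations with bounded rates and bounded upward jumps. We add to $n$ independent M/M/1 queues a generator $S$, which may change any number of queues at once and may depend on the whole state. We prove that the network has a product form for all ergodic arrival and service rates exactly when $S$ is a mixture of dominos (Theorem 1). The list contains the familiar chains of signals. It also contains periodic variants, in which packets are consumed in blocks and the marginals need not be geometric. Theorem 2 is a companion result for multiple classes and load-dependent servers, where the shape of the distribution is prescribed.

The name domino, and the rule that a failure ends the transition without undoing it, are taken from Fourneau [8]. That ordinary chains of signals have a product form is known [4, 6, 15, 20]. Our contribution is the necessity, together with the exact description of the class.

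Earlier converses start from a given structure. Chao, Miyazawa, Serfozo and Takada [5] give necessary and sufficient conditions for a product form, at fixed rates, when nodes interact through routed departures and arrivals (see also [4]). Their conditions involve the unknown marginals. Bayer and Boucherie [2] study the nearest-neighbour walks, homogeneous on each face of the orthant, which have a given geometric distribution. Mairesse and Nguyen [17] show that product form free-choice Petri nets are essentially Jackson networks. Comte and Grosof [7] characterize a different kind of product form, which depends only on the transition graph. In Theorem 1 the structure of the interaction is the conclusion, and the criterion involves $S$ alone.

Section 2 gives the model and the classification. Sections 3 and 4 prove sufficiency and necessity. Section 5 deals with multiple classes, and Section 6 contains examples. Two technical proofs are in the appendices.

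## 2 The model

We consider $n$ queues. Queue $i$ has state space $E_i=\mathbb N=\{0,1,\dots\}$ or $E_i=\{0,\dots,B_i\}$ with $B_i\ge1$. Let $E=\prod_iE_i$, and let $e_i$ be the $i$th unit vector. Measures are row vectors, and $\|M\|=\sup_y\sum_x|M(y,x)|$. A matrix on $E_i$ also acts on $E$, leaving the other coordinates unchanged.

Let $G_i=G_i(\lambda_i,\mu_i)$ be the generator of an M/M/1 queue on $E_i$, with arrival rate $\lambda_i>0$ and service rate $\mu_i>0$. Arrivals at a full queue are lost. For a battery, these are the harvesting and leakage rates.

**Definition 1 (Synchronization).** A synchronization is a Markov generator $S$ on $E$ such that:

- $\sigma=\sup_y|S(y,y)|$ is finite;
- for some integer $K\ge1$, $S(y,x)=0$ as soon as $x_i>y_i+K$ for some $i$.

Downward jumps are not restricted. The network is the irreducible chain with generator
$$Q=S+\sum_iG_i(\lambda_i,\mu_i).$$
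It has a *product form* if it is ergodic and its steady-state distribution is the product of its marginals. We call the rates *hyper-stable* if $\mu_i>\lambda_i+K\sigma$ for every infinite queue $i$. Such rates make the network ergodic (Lemma 3).

### 2.1 Dominos

For a matrix $M$ on $E_i$ with summable rows, define its tail matrix
$$\overline M(y,x)=\sum_{z>x}M(y,z).$$
A row with zero sum is determined by its tails. On an infinite queue, let $D(y,x)=\mathbb 1_{x=y-1}$. Row $0$ of $D$ is null. We write $D_i$ for this matrix acting on queue $i$, and $D^m=\prod_iD_i^{m_i}$.

**Definition 2 (Periodic matrix).** For $k\ge1$, a matrix $M$ on $\mathbb N$ is $k$-periodic if $\overline MD^k=D^k\overline M$. Explicitly,
$$\overline M(y,x+k)=\overline M(y-k,x)\qquad\text{for all }x,y\ge0,$$
where the right-hand side is $0$ if $y<k$. By convention, every matrix is $0$-periodic.

A $k$-periodic stochastic matrix sends $y$ to $(y+\delta)^+$. The law of $\delta\in\mathbb Z\cup\{-\infty\}$ depends only on $y$ modulo $k$, and $y+\delta$ never exceeds the first multiple of $k$ strictly above $y$. For $k=1$, it is a state-independent mixture of the usual actions: add one packet, remove a batch (possibly empty), or flush the queue.

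A *quantum vector* is a vector $k\in\mathbb N^n$ with $k_i=0$ for every finite queue. Queue $i$ is *active* if $k_i\ge1$ and *passive* otherwise. Put $\Lambda=\prod_ik_i\mathbb N$.

**Definition 3 (Domino).** Fix a quantum vector $k$. A domino is either an infinite sequence of active queues, or a finite and possibly empty sequence of active queues followed by a final action $(j,P)$. Here $j$ is any queue and $P$ is a $k_j$-periodic stochastic matrix on $E_j$. Queues may be repeated. The domino visits its sequence instantaneously, as follows.

- If the visited queue $i$ holds at least $k_i$ packets, then $k_i$ packets are removed and the domino goes on.
- Otherwise queue $i$ is emptied and the domino stops.
- If the whole sequence succeeds, queue $j$ makes one step of $P$.

We say that $S$ is a *mixture of dominos* if $S=\gamma(\mathbb E[Z]-I)$, where $\gamma\ge0$ and $Z$ is the transition matrix of a random domino. All these dominos use the same $k$, and their law does not depend on the state.

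The final action may be the identity, and on a passive queue it is arbitrary. An infinite sequence always stops, since the network holds finitely many packets.

### 2.2 Product form

**Definition 4 (Normal form).** $S$ has a normal form with quantum vector $k$ if
$$S=\sum_j\ \sum_{m\in\Lambda,\ m_j=0}D^mL_{j,m},\tag{1}$$
where each $L_{j,m}$ is a $k_j$-periodic matrix on $E_j$ whose rows are summable and have zero sum.

Row $y$ of (1) involves only the finitely many $m\le y$. We put $L_{j,m}=0$ for all indices which do not appear in (1).

This condition can be read from $S$. Let $L_j[u]$ be the generator that $S$ induces on queue $j$ when the other queues are in state $u$:
$$L_j[u](a,b)=\sum_{u'}S\big((a,u),(b,u')\big).$$
Summing (1) over $u'$ gives
$$L_j[u]=\sum_{m\le u}L_{j,m}.\tag{2}$$
Thus the $L_{j,m}$ must be the mixed finite differences of $L_j[\cdot]$. In particular, $\|L_{j,m}\|\le2^n\sigma$.

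**Theorem 1.** *Let $S$ be a synchronization in the sense of Definition 1. The following are equivalent.*

*(i) The network has a product form for all rates $(\lambda,\mu)$ for which it is ergodic.*

*(ii) It has a product form for a set of hyper-stable rates of positive Lebesgue measure in $\mathbb R^{2n}$.*

*(iii) $S$ has a normal form.*

*(iv) $S$ is a mixture of dominos.*

*When these conditions hold and the network is ergodic, its marginals $\nu_j$ satisfy the flow equations*
$$\nu_j\Big(G_j+\sum_mr^{[m]}L_{j,m}\Big)=0\quad\text{for all }j,\tag{F1}$$
$$\nu_i(x+k_i)=r_i\,\nu_i(x)\quad\text{for all active }i\text{ and all }x,\tag{F2}$$
*for some $r_i\in(0,1)$, where $r^{[m]}=\prod_{i\text{ active}}r_i^{m_i/k_i}$.*

Lemma 3 gives (i)⇒(ii). Lemmas 4 and 6 give (ii)⇒(iii), and Lemma 2 gives (iii)⇒(i) and the flow equations. Lemmas 1 and 8 give (iii)⇔(iv).

### 2.3 Some properties

**Property 1.** *Assume that $S$ satisfies the conditions of Theorem 1.*

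1. *No transition of $S$ increases two queues.*
2. *A finite queue has no influence on the others: they form a Markov chain without it.*
3. *The rate of a transition of $S$ which increases queue $j$ depends only on the old and new states of $j$ and on the numbers of packets removed from the other queues.*
4. *If some transition of $S$ changes $q\ge3$ queues, then for each $l=1,\dots,q-2$, some transition of $S$ leads from a state with exactly $l$ non-empty queues to the empty state.*

*If a synchronization violates one of these statements, it has no product form for almost all hyper-stable rates.*

Proof: Only the final action of a domino can increase a queue or touch a passive queue. This gives statements 1 and 2. If $x_j>y_j$, only the terms of (1) with index $j$ contribute to $S(y,x)$, which gives statement 3.

For statement 4, the sequence contains at least $q-1\ge l+1$ distinct queues with positive probability. Cut it at the first visit to the $(l+1)$th distinct queue. There are countably many such prefixes, so one of them has positive probability. Let $y$ count the packets required before its last visit. Started from $y$, the domino removes all of them and stops.

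The last assertion is the equivalence with (ii). ∎

## 3 Sufficiency

For an active queue $i$, let $\Theta_i$ be the stochastic matrix of the map $y\mapsto(y-k_i)^+$. On an infinite queue we have
$$\overline I=\sum_{t\ge1}D^t,\qquad\overline{\Theta_i}=D^{k_i}\overline I,\qquad\overline{G_i}=\lambda_iI-\mu_iD.\tag{3}$$
These three matrices commute with $D$.

**Lemma 1.** *A mixture of dominos has a normal form.*

Proof: Suppose that a domino $Z$ visits $i$ and then continues as the domino $Z'$. Then $Z=D_i^{k_i}Z'+(\Theta_i-D_i^{k_i})$, that is,
$$Z-I=(\Theta_i-I)+D_i^{k_i}(Z'-I).$$
We iterate this identity. In each row the iteration ends after a bounded number of steps. Taking expectations, we get
$$S=\sum_{d\in\Lambda}\sum_iD^d\Big[g_i(d)(\Theta_i-I)+b_i(d)(P_{i,d}-I)\Big].\tag{4}$$
Here $g_i(d)$ is the rate of the dominos whose next instruction, once $d$ has been removed, is a visit to $i$. This term is absent for passive $i$. Similarly, $b_i(d)$ is the rate of those whose next instruction is a final action on $i$, and $P_{i,d}$ is the mean of these actions.

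Group the terms with the same $i$ and the same $m=d-d_ie_i$. Each group has zero row sums, and it is $k_i$-periodic by (3). This is (1). ∎

The next proof uses the eigenvector argument familiar from quasi-reversibility. A small flushing rate removes the need to assume that the flow equations have a solution.

**Lemma 2.** *If $S$ has a normal form and $Q$ is ergodic, the network has a product form satisfying (F1) and (F2).*

Proof: For numbers $r_i\in[0,1)$ indexed by the active queues, let $L_j(r)=\sum_mr^{[m]}L_{j,m}$. This series converges in norm and is continuous in $r$. By (2), it is the mean of $L_j[u]$ when the active $u_i$ are independent multiples of $k_i$ with $\mathbb P(u_i\ge tk_i)=r_i^t$. Hence it is a generator with rates at most $\sigma$.

Let $T_j$ be the generator which flushes queue $j$ at rate $1$, so that $\overline{T_j}=-\overline I$. Fix $\varepsilon\in(0,1]$ and put $A_j=G_j+L_j(r)+\varepsilon T_j$. The summable solutions of $\nu A_j=0$ are the multiples of the probability vector
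$$\nu_j=\varepsilon\,\delta_0\big(\varepsilon I-G_j-L_j(r)\big)^{-1},$$
where $\delta_0$ is the unit mass at $0$. This vector is continuous in $r$ for the $\ell^1$ norm. The balance equation at $0$ gives
$$\nu_j(0)\ge\eta:=\frac{\varepsilon}{\varepsilon+\sigma+\max_i\lambda_i}.$$

Let $j$ be active. Then $A_j$ is $k_j$-periodic, so
$$\nu_jD^{k_j}\overline{A_j}=\nu_j\overline{A_j}D^{k_j}=0.$$
Thus $\nu_jD^{k_j}A_j=0$. It follows that $\nu_jD^{k_j}=r_j'\nu_j$, with $r'_j=\sum_{x\ge k_j}\nu_j(x)\le1-\eta$.

By Brouwer's theorem, the map $r\mapsto r'$ has a fixed point with coordinates in $[0,1-\eta]$. At this point, $\pi^\varepsilon=\bigotimes_j\nu_j$ satisfies, by (1),
$$\pi^\varepsilon\Big(Q+\varepsilon\sum_jT_j\Big)=\sum_j(\nu_jA_j)\otimes\bigotimes_{i\ne j}\nu_i=0.$$

It remains to let $\varepsilon$ go to $0$. The balance equation at $x$ gives $\mu_i\pi^\varepsilon(x+e_i)\le c\,\pi^\varepsilon(x)$, with $c$ independent of $x$ and $\varepsilon$. Along a subsequence, $r$ converges and $\pi^\varepsilon/\pi^\varepsilon(0)$ converges pointwise to a product function $\tilde\pi$ with $\tilde\pi(0)=1$. Fatou's lemma gives $\tilde\pi Q\le0$.

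For an irreducible recurrent chain, every non-negative subinvariant measure is a multiple of the invariant measure ([19, Chapter 5], applied after uniformization). So the steady-state distribution $\pi$ is proportional to $\tilde\pi$. Relation (F2) passes to the limit, and $0<r_i<1$ because $\pi$ is positive and summable. Equation (F1) is the $j$th marginal of $\pi Q=0$. ∎

## 4 Necessity

The proof has three steps. Analytic continuation brings us to a regime where $S$ is a small perturbation of independent queues. Two terms of the expansion in this regime give the normal form. Finally, the signs of the rates define a flow on $\Lambda$, whose paths are the dominos.

**Lemma 3.** *Let $\Omega$ be the set of $(\lambda,\mu,\varepsilon)$ with $\lambda,\mu>0$, $\varepsilon\ge0$, and $\mu_i>\lambda_i+\varepsilon K\sigma$ for all infinite queues. On $\Omega$, the generator $\varepsilon S+\sum_iG_i$ is ergodic. Near each point of $\Omega$, its steady-state distribution is the restriction of a real-analytic function with values in $\ell^1(E)$.*

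The proof is in Appendix A.

### 4.1 Expansion

Assume (ii). For each $x$, the difference $\pi(x)-\prod_i\nu_i(x_i)$ is analytic on the convex open set of hyper-stable rates. It vanishes on a set of positive measure, hence everywhere. By a change of time scale, the product form holds on all of $\Omega$, the case $\varepsilon=0$ being obvious.

Take $\rho\in(0,1)^n$ and $\theta\in(0,\infty)^n$. In this subsection, $G_i$ stands for $G_i(\rho_i,1)$. For small $\varepsilon\ge0$, there is a product distribution $\pi^\varepsilon=\bigotimes_i\nu_i^\varepsilon$ such that
$$\pi^\varepsilon\Big(\varepsilon S+\sum_i\theta_iG_i\Big)=0.\tag{5}$$
By Lemma 3, we can write in $\ell^1$
$$\nu_i^\varepsilon=p_i+\frac{\varepsilon}{\theta_i}\xi_i+O(\varepsilon^2),$$
where $p_i(x)$ is proportional to $\rho_i^x$ and $\xi_i$ has zero sum. Put
$$p=\bigotimes_ip_i,\qquad p_{-j}=\bigotimes_{i\ne j}p_i,\qquad L_j^\rho=\sum_up_{-j}(u)L_j[u].$$
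Note that the generator $L_j^\rho$ does not depend on $\rho_j$.

Differentiating (5) at $\varepsilon=0$ gives $pS=-\sum_j(\xi_jG_j)\otimes p_{-j}$. Taking marginals, we obtain
$$\xi_jG_j=-p_jL_j^\rho,\qquad pS=\sum_j(p_jL_j^\rho)\otimes p_{-j}.\tag{6}$$
The first equation has only one summable solution with zero sum. Hence $\xi_j$ does not depend on $\theta$.

**Lemma 4.** *Under (ii), we have $S=\sum_j\sum_{m\in\mathbb N^n,\,m_j=0}D^mL_{j,m}$, where the $L_{j,m}$ have zero row sums and norm at most $2^n\sigma$. They vanish if $m_i>0$ for some finite queue $i$. Moreover, $L_j^\rho=\sum_m\rho^mL_{j,m}$.*

Proof: Read the coordinate $u_i$ of a finite queue modulo $B_i+1$. Then
$$L_j^\rho=\prod_{i\ne j}(1-\rho_i)\sum_{u\in\mathbb N^{n-1}}\rho^uL_j[u].$$
We define $L_{j,m}$ as the coefficient of $\rho^m$ in this series. It has zero row sums and the stated norm. Put
$$\Gamma_j(\rho;a)=\sum_{b\in E_j}\rho_j^bL_j^\rho(b,a),\qquad\text{so that}\quad\sum_a\Gamma_j(\rho;a)=0.$$
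After removal of the normalizing constants, the second equation in (6) becomes
$$\sum_{y\in E}\rho^yS(y,x)=\sum_j\rho^{x-x_je_j}\,\Gamma_j(\rho;x_j).\tag{7}$$

Let queue $i$ be finite and let $j\ne i$. Set $x_i=B_i$ and $x_j=a$, and sum (7) over the other coordinates. On the right, only the terms $i$ and $j$ remain. The left-hand side and term $i$ are polynomials in $\rho_i$ of degree at most $B_i$. Term $j$ is $\rho_i^{B_i}\Gamma_j(\rho;a)$ times a positive factor free of $\rho_i$. Therefore the power series $\Gamma_j(\rho;a)$ does not depend on $\rho_i$. This means that $L_{j,m}=0$ when $m_i>0$.

The formula for $S$ follows by identifying the coefficients of $\rho^y$ in (7). ∎

We now define
$$k_i=\gcd\{m_i:\ L_{j,m}\ne0\text{ for some }j\},$$
with $k_i=0$ if this set has no positive element. This is a quantum vector, and (1) holds. It remains to prove periodicity. We begin with a technical result.

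**Lemma 5.** *Let $c_d$, $d\in\mathbb Z$, be bounded sequences on $\mathbb N$, with $c_d=0$ for $d\le-K$. Let $H_1,H_2,\dots$ be real numbers such that*
$$\sum_{t\ge1}H_t\big[c_{d-t}(x+t)-c_{d-t}(x)\big]=0\qquad\text{for all }d\text{ and }x.\tag{8}$$
*Then every $t$ with $H_t\ne0$ is a period of every $c_d$.*

Proof: The sums in (8) are finite. We use induction on $t$. Let $H_t\ne0$, and assume the result for all smaller indices. Their terms vanish in (8), so
$$H_t\big[c_d(x+t)-c_d(x)\big]=-\sum_{t'>t}H_{t'}\big[c_{d+t-t'}(x+t')-c_{d+t-t'}(x)\big].$$
We now use a second induction, on $d$, starting from $d\le-K$. If all $c_{d'}$ with $d'<d$ have period $t$, so does the right-hand side. Then $\Delta(x)=c_d(x+t)-c_d(x)$ has period $t$, and $c_d(x+Nt)=c_d(x)+N\Delta(x)$ for all $N$. Since $c_d$ is bounded, $\Delta=0$. ∎

**Lemma 6.** *Under (ii), each $L_{i,m}$ is $k_i$-periodic.*

Proof: Call a function on $E$ *additive* if it is a sum of functions of one coordinate. Equivalently, its mixed differences in any two coordinates vanish. This property is preserved by pointwise limits.

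By (5), for $\varepsilon>0$ the function
$$\frac{(\pi^\varepsilon S)(x)}{\pi^\varepsilon(x)}=-\frac1\varepsilon\sum_i\theta_i\frac{(\nu_i^\varepsilon G_i)(x_i)}{\nu_i^\varepsilon(x_i)}$$
is additive. So is its derivative at $\varepsilon=0$. With $h_i=\xi_i/p_i$, this derivative equals $\sum_i\Phi_i/\theta_i$, where
$$\Phi_i(x)=\frac{\big((\xi_i\otimes p_{-i})S\big)(x)-h_i(x_i)\,(pS)(x)}{p(x)}.$$
The $\Phi_i$ do not depend on $\theta$, which is arbitrary. Hence each $\Phi_i$ is additive.

Fix an active queue $i$. For $j\ne i$, expand
$$\Gamma_j(\rho;a)=\sum_{t\ge0}H_t^{j,a}\rho_i^t.$$
The coefficients are analytic functions of the other coordinates $\rho_{-i}$. For fixed $\rho_{-i}$, the sum $\sum_a|H_t^{j,a}|$ is bounded in $t$, and $\sum_aH_t^{j,a}=0$.

On every infinite queue $l$ we have $p_lD^t=\rho_l^tp_l$. Also, $(\xi_iD^t)(x)=p_i(x)\rho_i^th_i(x+t)$. Substituting (1), we find that $\Phi_i(x)$ is a function of $x_i$ plus $\sum_{j\ne i}\Psi_j(x_i,x_j)$, where
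$$\Psi_j(x,a)=\rho_j^{-a}\sum_{t\ge1}H_t^{j,a}\rho_i^t\big[h_i(x+t)-h_i(x)\big].$$
The series converges absolutely because $\xi_i$ is summable.

Additivity implies that $\Psi_j(x+1,a)-\Psi_j(x,a)$ does not depend on $a$. Its sum over $a$ with weights $\rho_j^a$ is zero, so it is itself zero. With $v(x)=h_i(x+1)-h_i(x)$, this reads
$$\sum_{t\ge1}H_t^{j,a}\rho_i^t\big[v(x+t)-v(x)\big]=0.\tag{9}$$

We now compute $v$. By (3),
$$(\xi_i\overline{G_i})(x)=\rho_i\xi_i(x)-\xi_i(x+1)=-p_i(x+1)v(x).$$
Taking tails in the first equation of (6), we get
$$\rho_i\,v(x)=\sum_{d\in\mathbb Z}\rho_i^d\,c_d(x),\qquad c_d(x)=\overline{L_i^\rho}(x+d,x),$$
where $c_d(x)=0$ if $x+d<0$. By Definition 1, $|c_d|\le\sigma$, and $c_d=0$ for $d\le-K$.

Neither $c_d$ nor $H_t^{j,a}$ depends on $\rho_i$. We substitute the expression for $v$ in (9) and identify the powers of $\rho_i\in(0,1)$. This gives (8) with $H_t=H_t^{j,a}$, for every $j\ne i$ and every $a$.

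Let $t\ge1$ be equal to $m_i$ for some $L_{j,m}\ne0$. Then some $H_t^{j,a}$ is a non-zero power series in $\rho_{-i}$, so it vanishes only on a null set. By Lemma 5, for almost every $\rho_{-i}$, all these integers $t$ are periods of all the $c_d$. So is their greatest common divisor $k_i$.

The relations $c_d(x+k_i)=c_d(x)$ say that $L_i^\rho$ is $k_i$-periodic. As this holds for almost every $\rho_{-i}$, it holds for each coefficient $L_{i,m}$. ∎

### 4.2 Construction of the dominos

The matrices $L_{i,m}$ may have negative entries off the diagonal. This happens when a domino returns to a queue it has already visited. The next lemma, proved in Appendix B, takes care of these entries.

**Lemma 7.** *Let $k\ge1$, and let $\Theta$ be the matrix of $y\mapsto(y-k)^+$. Let $L$ be a $k$-periodic matrix with finite norm and zero row sums, such that $L(y,x)\ge0$ whenever $y-x\notin k\mathbb N$. Put $w(t)=\inf_xL(x+tk,x)$ for $t\ge0$. Then there are numbers $g(t),b(t)\ge0$ and $k$-periodic stochastic matrices $P_t$ such that, with $g(-1)=0$,*
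$$L=\sum_{t\ge0}D^{tk}\big[g(t)(\Theta-I)+b(t)(P_t-I)\big],\qquad w(t)=g(t-1)-g(t)-b(t).$$

**Lemma 8.** *If $S$ has a normal form, it is a mixture of dominos.*

Proof: For $d\in\mathbb Z^n$ and $x,x+d\in E$, equation (1) reads
$$S(x+d,x)=\sum_iL_{i,\,d-d_ie_i}(x_i+d_i,x_i).\tag{10}$$
If $d_i\notin k_i\mathbb N$, then $d\ne0$ and only term $i$ can be non-zero. Hence $L_{i,m}(y,x)\ge0$ whenever $y-x\notin k_i\mathbb N$.

For $d\in\Lambda$, let $w_i(d)$ be the infimum of term $i$ over $x_i\in E_i$. The coordinates of $x$ can be chosen separately in (10). Therefore
$$\sum_iw_i(d)\ge0\qquad\text{for }d\in\Lambda\setminus\{0\}.\tag{11}$$

For an active queue $i$, apply Lemma 7 to each $L_{i,m}$. Denote the resulting quantities by $g_i(d)$, $b_i(d)$ and $P_{i,d}$, where $d=m+tk_ie_i$.

For a passive queue $i$, the matrix $L_{i,d}$ is a generator. So it equals $b_i(d)(P_{i,d}-I)$, with $b_i(d)=-w_i(d)$ and $P_{i,d}$ stochastic. We put $g_i(d)=0$.

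With these choices, $S$ has the form (4). Inequality (11) becomes
$$F(d):=\sum_{i:\,d_i>0}g_i(d-k_ie_i)\ \ge\ \sum_i\big(g_i(d)+b_i(d)\big)\qquad(d\ne0).$$
Let $\gamma=F(0)=\sum_i(g_i(0)+b_i(0))$. If $\gamma=0$, all the coefficients vanish by induction on $\sum_id_i$, and $S=0$. Otherwise we draw a domino by a walk on $\Lambda$ which starts at $0$. At $d$:

- with probability $g_i(d)/F(d)$, append $i$ to the sequence and move to $d+k_ie_i$;
- with probability $b_i(d)/F(d)$, end with the action $(i,P_{i,d})$;
- with the remaining probability, end with the identity.

By induction, the walk passes through $d$ with probability $F(d)/\gamma$. Identity actions contribute nothing to (4). So the expansion (4) of this mixture, taken at rate $\gamma$, is that of $S$. ∎

This completes the proof of Theorem 1.

## 5 Multiple classes and load-dependent servers

In Theorem 1 the marginals are arbitrary, and both arrival and service rates vary. We now prescribe the classical shape of the distribution [1] and let only the arrival rates vary.

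The state space is $\mathbb N^n$. Its coordinates, called classes, are partitioned into stations. Station $A$ holds $x_A=\sum_{c\in A}x_c$ customers and has a capacity function $\varphi_A:\{1,2,\dots\}\to(0,\infty)$. Put
$$W(x)=\prod_A\frac{x_A!}{\prod_{c\in A}x_c!\ \prod_{l=1}^{x_A}\varphi_A(l)},\qquad\pi_\rho(x)=W(x)\rho^x.$$
For $c\in A$, let
$$\varphi_c(x)=\frac{W(x-e_c)}{W(x)}=\varphi_A(x_A)\frac{x_c}{x_A},$$
with $\varphi_c(x)=0$ if $x_c=0$. After rescaling $\rho$, we may assume that $\sup\varphi_A$ is either $1$ (a *bounded* station) or $\infty$. Let $\mathcal D$ be the interior of the set of $\rho>0$ for which $\pi_\rho$ is summable.

**Definition 5 (Multi-class domino network).** Take numbers $g_c(d),b_c(d)\ge0$ for $d\in\mathbb N^n$, extended by zero outside $\mathbb N^n$. For $d\ne0$, we require that $g_c(d)=0$ at unbounded stations, and that
$$F(d):=\sum_cg_c(d-e_c)\ \ge\ \sum_Ag_A(d)+\sum_cb_c(d),\qquad g_A(d)=\max_{c\in A}g_c(d).\tag{12}$$
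A class $c$ customer leaves at rate $g_c(0)\varphi_c(x)$ and starts an instantaneous signal with record $e_c$. A signal with record $d$ acts on the current state $x$ as follows.

- With probability $b_c(d)/F(d)$, it adds a class $c$ customer and stops.
- With probability $g_A(d)/F(d)$, it visits station $A$. There it removes at most one customer, of class $c\in A$ with probability $\varphi_c(x)g_c(d)/g_A(d)$. It then goes on with record $d+e_c$, or stops if nobody was removed.
- With the remaining probability, it stops.

Let $U_c(y,x)=\mathbb 1_{x=y+e_c}$. Given a generator $S$, call $\lambda\in(0,\infty)^n$ *admissible* if, for some $\rho\in\mathcal D$,
$$\pi_\rho\Big(S+\sum_c\lambda_c(U_c-I)\Big)=0.\tag{13}$$

**Theorem 2.** *Fix $W$. Let $S$ be a generator on $\mathbb N^n$, with arbitrary jumps, whose exit rates grow at most polynomially. If the admissible vectors do not form a Lebesgue null set, then $S$ is the generator of a multi-class domino network. Conversely, if $S$ is such a generator and $\rho\in\mathcal D$, then (13) is equivalent to*
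$$\lambda_c+\sum_db_c(d)\rho^d=\rho_c\sum_dg_c(d)\rho^d\qquad\text{for all }c.$$

Proof: We first compute the generator in Definition 5. In this proof, $D_c(y,x)=\varphi_c(y)\mathbb 1_{x=y-e_c}$. These matrices commute, and $D^d(y,y-d)=W(y-d)/W(y)$. By induction on $d\ne0$, signals started in state $y$ reach record $d\le y$ at rate $F(d)D^d(y,y-d)$. Adding the contributions of the successive steps, the generator is
$$\sum_{d,c}D^d\big[g_c(d)D_c(I-U_c)+b_c(d)(U_c-I)\big]=\sum_{d,c}f_{c,d}\,D^d(U_c-I),$$
where $f_{c,d}=b_c(d)-g_c(d-e_c)$.

Take any coefficients $f_{c,d}$ which vanish for $d\notin\mathbb N^n$. The matrix $S$ equals the last sum if and only if, for all $x,x+d\in\mathbb N^n$,
$$W(x+d)S(x+d,x)=W(x)\sum_c\big[f_{c,d+e_c}\varphi_c(x)-f_{c,d}\big].\tag{14}$$
Put $f_c(\rho)=\sum_df_{c,d}\rho^d$ and $R_x(\rho)=(\pi_\rho S)(x)$. Then (14) is the family of power series identities
$$R_x(\rho)=\pi_\rho(x)\sum_cf_c(\rho)\Big(\frac{\varphi_c(x)}{\rho_c}-1\Big).\tag{15}$$
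By the growth assumption, each $R_x$ converges absolutely and is analytic on $\mathcal D$. The cases $x=0$ and $x=e_c$ of (15) force
$$f_c=R_{e_c}-W(e_c)\rho_cR_0.\tag{16}$$
In particular, $f_c$ converges on $\mathcal D$. Moreover, (13) is exactly (15) with $-\lambda_c$ in place of $f_c(\rho)$. For a domino network, (13) is therefore equivalent to $\lambda=-f(\rho)$. This proves the converse.

For the direct part, define $f$ by (16). Every solution of (13) satisfies $\lambda=-f(\rho)$, and hence (15). A smooth map from $\mathcal D$ to $\mathbb R^n$ sends null sets to null sets. So (15) holds on a subset of $\mathcal D$ of positive measure. The set $\mathcal D$ is connected, since it contains all positive vectors below any of its points. By analyticity, (15) holds everywhere, and (14) follows.

It remains to use the signs of the rates. If $m\in\mathbb N^n$ and $m_c=0$, then (14) with $x=e_c$ and $d=m-e_c$ gives $f_{c,m}\ge0$. For $d\in\mathbb N^n$, define
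$$b_c(d)=\max(f_{c,d},0),\qquad g_c(d)=\max(-f_{c,d+e_c},0).$$
Then $f_{c,d}=b_c(d)-g_c(d-e_c)$ for all $d$. For $d\in\mathbb N^n\setminus\{0\}$, the left-hand side of (14) is non-negative. With the convention $\infty\cdot0=0$, we get
$$\sum_cf_{c,d}\le\inf_x\sum_cf_{c,d+e_c}\varphi_c(x)=-\sum_A(\sup\varphi_A)\,g_A(d).$$
The infimum is computed station by station, by leaving the station empty or filling it with a single class. This inequality forces $g_A(d)=0$ at unbounded stations, and then it is (12). ∎

If all stations are unbounded, as with infinite servers, a signal can only add one customer or stop. In this case Theorem 2 leaves only Poisson arrivals and ordinary Markov routing.

## 6 Examples

**The sender and receiver network.** The model of [10] is a mixture of dominos with all $k_i=1$. A transmission visits the sender's battery, the sender's data queue and the receiver's battery. It then adds a packet to the receiver's data queue.

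This transition changes four queues. By statement 4 of Property 1, any synchronization which contains it, and has a product form for all ergodic rates, must also contain a pure loss in one queue and a pure loss in two queues. In [10] these roles are played by the energy packet spent on an empty data queue, and by the pair of packets lost when the receiver has no energy.

Property 1 also shows that each of the following variants has no product form for almost all hyper-stable rates:

- a handshake, in which $S$ consists only of successful transmissions;
- a broadcast which delivers a packet to two receivers at once;
- a finite battery which is needed to move data;
- a transmission which costs one energy packet, at a rate which varies with the positive level of the battery;
- a packet which is sent to a second receiver only when the first one has no energy.

The first variant violates statement 4, the second violates statement 1, the third violates statement 2, and the last two violate statement 3. One branching network without product form was given by Brázdil and Kiefer [3].

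**A periodic battery.** The periodic actions cannot be removed from Theorem 1. Let queue 1 be a battery and queue 2 a data queue, with $k=(2,1)$. At rate $1$, a domino removes two energy packets and then one data packet. At rate $2$, one energy packet leaks if the battery level is odd.

Take $\lambda_1=5/2$ and $\mu_1=1$. The balance of flows between levels $x$ and $x+1$ of the battery reads
$$\tfrac52\nu_1(x)=4\nu_1(x+1)+\nu_1(x+2)\quad(x\text{ even}),$$
$$\tfrac52\nu_1(x)=2\nu_1(x+1)+\nu_1(x+2)\quad(x\text{ odd}).$$
The solution is $\nu_1(x)=\frac13\,2^{-\lceil x/2\rceil}$, so $r_1=1/2$. If $r_2=\lambda_2/(\mu_2+\frac12)<1$, the steady-state distribution is
$$\pi(x_1,x_2)=\tfrac13\,2^{-\lceil x_1/2\rceil}\,(1-r_2)\,r_2^{x_2}.$$
The battery drives the data queue and is not geometric. The product form nevertheless persists for all ergodic rates.

**Why the service rates must vary in Theorem 1.** Let $S$ move a customer from queue 1 to queue 2 at rate $\min(x_1,2)$, and remove one from queue 1 at rate $a\mathbb 1_{x_1\ge2}$. This violates statement 3 of Property 1. For $\mu_1=a$, however, we obtain a Jackson network with a two-server queue, which has a product form for all ergodic arrival rates. This network falls under Theorem 2.

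## 7 Conclusion

For M/M/1 queues coupled with bounded rates and bounded upward jumps, the synchronizations with a product form for all ergodic rates are exactly the mixtures of dominos. A proposed mechanism can be tested without solving any equation. One computes the finite differences in (2), takes their greatest common divisors as in Section 4, and checks (1) and the periodicity.

The result does not exclude product forms under special relations between the rates. Nor does it cover mechanisms tuned to the steady-state distribution, such as resets [13]. When $S$ is not a mixture of dominos, we have proved that the product form rates are negligible in the hyper-stable region only. Whether this holds in the whole ergodic region, and whether the bound on upward jumps in Theorem 1 can be relaxed, are left open.

## Appendix A: proof of Lemma 3

Fix a point of $\Omega$ and let $Q_0$ be its generator. Put $V(x)=\sum_iz^{x_i}$ with $z>1$. For an infinite queue with $x_i\ge1$, the drift of $z^{x_i}$ is at most
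$$z^{x_i}\big[\lambda_i(z-1)-\mu_i(1-z^{-1})+\varepsilon\sigma(z^K-1)\big].$$
The bracket vanishes at $z=1$, where its derivative is $\lambda_i-\mu_i+\varepsilon K\sigma<0$. We choose $z$ so that all these brackets are negative. For a finite or empty queue, both $z^{x_i}$ and its drift are bounded. Hence $Q_0V\le-cV+c'$ with $c>0$, and $V$ has finite sublevel sets.

For large $q$, the matrix $P=I+Q_0/q$ is stochastic, irreducible and aperiodic. It satisfies $PV\le(1-\frac{c}{2q})V$ outside a finite set. By the geometric drift theorem [18, Chapter 16], it has a steady-state distribution $\pi$ with $\pi V<\infty$, and
$$\sum_x|P^t(y,x)-\pi(x)|V(x)\le C\kappa^tV(y)$$
for some $C$ and some $\kappa<1$.

Let $X$ be the Banach space of signed measures with norm $\sum_x|\xi(x)|V(x)$, and let $X_0$ be its subspace of measures with zero sum. The estimate shows that $\sum_tP^t$ converges in operator norm on $X_0$. So $Q_0$ is invertible on $X_0$.

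Rates are bounded and a jump multiplies $V$ by at most $z^K$. Thus the matrix $Q'=\varepsilon'S+\sum_iG_i(\lambda'_i,\mu'_i)$ is a bounded operator from $X$ to $X_0$, linear in the parameters. Near the chosen point it remains invertible on $X_0$, and
$$\pi'=\pi-(\pi Q')\,\big(Q'|_{X_0}\big)^{-1}$$
is analytic in the parameters. It has sum $1$ and satisfies $\pi'Q'=0$. For parameters in $\Omega$ the chain is ergodic, so $\pi'$ is its steady-state distribution. ∎

## Appendix B: proof of Lemma 7

The matrix $M=L-\sum_tw(t)D^{tk}$ is non-negative and $k$-periodic. Its row $y$ has sum $s(\lfloor y/k\rfloor)$, where $s(t)=-\sum_{u\le t}w(u)$. In particular, $s(t)\ge0$. Put $s(-1)=\beta(-1)=0$ and, for $t\ge0$,
$$\beta(t)=\inf_{u\ge t}s(u),\qquad b(t)=\beta(t)-\beta(t-1),\qquad g(t)=s(t)-\beta(t).$$
These numbers are non-negative, and
$$g(t-1)-g(t)-b(t)=s(t-1)-s(t)=w(t).$$

For every $u\ge0$, periodicity gives $\overline M(y,x)=\overline M(y+uk,x+uk)\le s(\lfloor y/k\rfloor+u)$. Hence
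$$\overline M(y,x)\le\beta(\lfloor y/k\rfloor).\tag{17}$$

If $b(t)=0$, let $P_t=I$. Otherwise, define $P_t$ by
$$b(t)\overline{P_t}(y,x)=\min\big(\overline M(y+tk,x),\beta(t)\big)-\min\big(\overline M(y+tk,x),\beta(t-1)\big).$$
The right-hand side lies in $[0,b(t)]$ and decreases to $0$ as $x$ grows. So $\overline{P_t}$ is the tail matrix of a stochastic matrix.

Let us check that $P_t$ is $k$-periodic. For $y\ge k$, the identity $\overline{P_t}(y,x+k)=\overline{P_t}(y-k,x)$ follows from the same identity for $M$. For $y<k$, the number $\overline M(y+tk,x+k)$ is $0$ if $t=0$, and it equals $\overline M(y+(t-1)k,x)$ otherwise. By (17), it is at most $\beta(t-1)$ in both cases. Thus $\overline{P_t}(y,x+k)=0$, as required.

The following sum telescopes, and (17) gives
$$\sum_tb(t)\big(D^{tk}\overline{P_t}\big)(y,x)=\min\big(\overline M(y,x),\beta(\lfloor y/k\rfloor)\big)=\overline M(y,x).$$
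Using $\overline\Theta=D^k\overline I$ and the expression for $w(t)$, we obtain
$$\overline L=\sum_tD^{tk}\big[b(t)\overline{P_t}+w(t)\overline I\big]=\sum_tD^{tk}\big[g(t)(\overline\Theta-\overline I)+b(t)(\overline{P_t}-\overline I)\big].$$
The two sides of the claimed identity therefore have the same tails. Both have zero row sums, so they are equal. ∎
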